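\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\spn}{span}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dgeo}{\delta_{\mathrm{geo}}}

\title{Which Graphs Make Natural Gradient Descent Inefficient?\\
A $\sqrt{\log n}$ versus $\sqrt n$ Dichotomy for Gaussian Graphical Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Idealized natural gradient descent (NGD) on the forward Kullback--Leibler
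objective travels along a mixture geodesic. Sharon and Kuhnle proved that, for
$n$ Gaussian variables with diagonal or with unrestricted covariance, this path
is in the worst case $\Theta(\sqrt{\log n})$ times longer than the Fisher--Rao
distance. These two families are the graphical models of the empty and the
complete graph. We study the worst-case ratio $R^\ast(G)$ for the graphs in
between, and find that it is usually far larger. Every graph satisfies
$R^\ast(G)\le\sqrt{2n}$, every connected bipartite graph satisfies
$R^\ast(G)\ge\sqrt n$, and almost every graph has $R^\ast(G)=\Theta(\sqrt n)$.
For every connected chordal graph, $R^\ast(G)^2$ equals the number of maximal
cliques up to a logarithmic factor. Finally, we prove a dichotomy. On any
infinite class of graphs closed under induced subgraphs, the worst case is
either $\Theta(\sqrt{\log n})$ or $\Theta(\sqrt n)$. The slow rate occurs
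exactly when each component is a bounded number of vertex deletions away from a
chordal graph with boundedly many maximal cliques.
\end{abstract}

\section{Introduction}

When natural gradient descent (NGD) fits an exponential family by maximum
likelihood, its idealized trajectory is a straight segment in expectation
coordinates \citep{FA95}. \citet{SK26} proposed judging this trajectory by the
ratio
\[
R(p,q)=\frac{L(\gamma^{(m)})}{\dgeo(p,q)}
\]
of its Fisher length to the Fisher--Rao distance between its ends. Their
examples suggest that little is lost. The worst of them, which include
$n$-variate Gaussians with diagonal or with full covariance, have
$\sup R=\Theta(\sqrt{\log n})$.

High-dimensional Gaussian models usually lie between these two: a graph $G$
prescribes which entries of the precision matrix may be nonzero. The empty and
the complete graph give the same rate, and all graphs share the two invariants
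that Sharon and Kuhnle use, normalized skewness and diameter. Does the graph
matter at all? We show that it does, and that the two known cases are
exceptional.

\paragraph{Why the graph matters.} NGD interpolates only the variances and the
covariances along edges. The other covariances are filled in to maximize
entropy. Two distributions can each be nearly deterministic, and close to one
another, while the average of their edge covariances is that of white noise.
NGD then inflates about $n$ directions and deflates them again, whereas a good
path moves just two.

\paragraph{Results.} Let $R^\ast(G)$ be the supremum of $R$ over the model of
an $n$-vertex graph $G$.
\begin{itemize}
\item \emph{Common graphs are as bad as possible.} Always
$R^\ast(G)\le\sqrt{2n}$ (Theorem~\ref{thm:range}). Chains, trees, grids and all
other connected bipartite graphs have $R^\ast(G)\ge\sqrt n$
(Theorem~\ref{thm:bip}). Almost every graph has $R^\ast(G)=\Theta(\sqrt n)$
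(Corollary~\ref{cor:random}).
\item \emph{For decomposable models, inefficiency counts cliques.} If $G$ is
connected and chordal with $c$ maximal cliques, then $R^\ast(G)^2$ equals $c$ up
to a factor $O(\log n)$ (Theorem~\ref{thm:chordal}).
\item \emph{There are exactly two regimes.} Every infinite hereditary class of
graphs has worst case $\Theta(\sqrt{\log n})$ or $\Theta(\sqrt n)$, and a
combinatorial criterion says which (Theorem~\ref{thm:dichotomy}).
\end{itemize}
The main tools are a rank-jump criterion for long NGD paths
(Lemma~\ref{lem:jump}), a bound on how far a positive semidefinite completion
can exceed the maximum-entropy one (Lemma~\ref{lem:leverage}), and a
construction that gains rank from each of a family of disjoint chordless
cycles, however they are joined to one another (Lemma~\ref{lem:hole}).

\section{Setup and Scope}

Standard facts (F1--F5) are listed in Appendix~\ref{app:facts}, and earlier
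work is discussed in Appendix~\ref{app:related}. The symbol $\lesssim$ hides an
absolute constant.

\subsection{Gaussian graphical models}

Let $G=(V,E)$ have $n$ vertices. Let $\mathcal L_G$ be the space of symmetric
$V\times V$ matrices that vanish at all pairs of distinct nonadjacent vertices,
and let $\mathcal K_G$ be the cone of its positive semidefinite elements. We
write $A\equiv B$ if $A$ and $B$ agree on the diagonal and on the edges.
Equivalently, $\tr(KA)=\tr(KB)$ for all $K\in\mathcal L_G$.

\begin{definition}[Model and mixture geodesic]
The model of $G$ consists of the distributions $N(0,\Sigma)$ with $\Sigma$ in
\[
M_G=\{\Sigma\succ0:\ \Sigma^{-1}\in\mathcal L_G\}.
\]
We give it the metric $\tr\bigl((\Sigma^{-1}d\Sigma)^2\bigr)$, which is twice the
Fisher metric. The $m$-geodesic $\gamma^{(m)}$ from $\Sigma_0$ to $\Sigma_1$ is
the curve $\Sigma_s\in M_G$, $0\le s\le1$, determined by
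\[
\Sigma_s\equiv A_s:=(1-s)\Sigma_0+s\Sigma_1 .
\]
\end{definition}

A \emph{hole} is an induced cycle of length at least four. A graph without
holes is \emph{chordal}, and its model is called decomposable. We write
$\alpha(G)$ for the independence number. A class of graphs is
\emph{hereditary} if it is closed under induced subgraphs; for models, this
corresponds to conditioning on some of the variables.

\subsection{The inefficiency ratio of a graph}

\begin{definition}[Worst-case ratio]
Let $\dgeo$ be the infimum of lengths of curves inside $M_G$. Put
\[
R^\ast(G)=\sup_{\Sigma_0\ne\Sigma_1}\frac{L(\gamma^{(m)})}{\dgeo(\Sigma_0,\Sigma_1)} .
\]
For a class $\mathcal H$, let $R_n^\ast(\mathcal H)$ be the maximum of
$R^\ast(G)$ over its members with at most $n$ vertices.
\end{definition}

\paragraph{Scope.} The factor two in the metric cancels, so $R^\ast(G)$ is the
quantity $R^\ast(M_G)$ of \citet{SK26}. Our results concern the idealized
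trajectory and worst-case endpoints. The parameter dimension is $d=n+|E|$, so
for trees and grids $\sqrt n$ is of order $\sqrt d$.

\section{Inefficiency Regimes of Graphs}

\subsection{The range of the ratio and the rank-jump criterion}

\begin{theorem}[Range]\label{thm:range}
Every graph on $n$ vertices satisfies $\log n\lesssim R^\ast(G)^2\le2n$.
\end{theorem}

\paragraph{Intuition.} The lower bound is inherited from diagonal covariances.
For the upper bound, the squared speed of $\gamma^{(m)}$ is the second
derivative of $-\log\det\Sigma_s$. The first derivative is controlled by $n$
times the extreme relative eigenvalues of the endpoints, and an integration by
parts connects the two. Full proof: Appendix~\ref{app:upper}.

\medskip
All our other lower bounds come from the following criterion.

\begin{lemma}[Rank jump]\label{lem:jump}
Let $K_+,K_-\in\mathcal K_G$ both have rank $k$, and let $K_++K_-$ have rank
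$k+1$. Let $A,B\succeq0$ satisfy $A\equiv B$ and
$\range A\subseteq\ker K_++\ker K_-$. Then
\[
R^\ast(G)^2\ \ge\ \frac n{n-1}\,(\rank B+k-n).
\]
\end{lemma}

\begin{theorem}[Independent sets and bipartite graphs]\label{thm:bip}
If $G$ is connected, then $R^\ast(G)^2\ge\alpha(G)$. If $G$ is connected and
bipartite, then $\sqrt n\le R^\ast(G)\le\sqrt{2n}$.
\end{theorem}

\paragraph{Intuition.} Take the precision matrices $I+TK_\pm$ with $T$ large.
The detour through $I+T(K_++K_-)$ essentially moves one eigenvalue on each leg,
so it costs at most about $2\log T$. At the midpoint of the $m$-geodesic, the
completion $B$ forces $\rank B+k-n$ variances up from order $1/T$ to order one.
For a bipartite graph we take $K_\pm$ to be the Laplacian and the signless
Laplacian. The endpoints are then a ferromagnetic and an antiferromagnetic
field, and the midpoint has independent coordinates. Full proofs:
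Appendix~\ref{app:jump}.

\subsection{Decomposable models}

\begin{definition}
A graph is \emph{$(b,c)$-decomposable} if each of its connected components can
be turned into a chordal graph with at most $c$ maximal cliques by deleting at
most $b$ vertices.
\end{definition}

\begin{theorem}[Few cliques give a short path]\label{thm:upper}
Let $G$ be $(b,c)$-decomposable and let $\lambda=\min\{n,\,b+c+bc\}$. Then
$R^\ast(G)^2\lesssim\lambda\log(en/\lambda)$.
\end{theorem}

\paragraph{Intuition.} The hypothesis gives $A_s\preceq\lambda\Sigma_s$. One
moving direction of the unconstrained mixture $A_s$ can therefore change the
entropy of $\Sigma_s$ at most as much as $\lambda$ directions would. Full
proof: Appendix~\ref{app:upper}.

\begin{theorem}[Clique count]\label{thm:chordal}
If $G$ is connected and chordal with $c$ maximal cliques, then
\[
\frac{c}{14\log_2(6c)}\ \le\ R^\ast(G)^2\ \lesssim\ c\log\frac{en}{c}.
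\]
\end{theorem}

\paragraph{Intuition.} Let $Z$ be a connected set of vertices. Suitable maximal
cliques that touch $Z$ can each carry one nearly exact linear relation.
Flipping the signs of the variables in $Z$ is cheap, but averaging the flipped
and the unflipped distribution destroys all these relations at once. A random
choice of $Z$ reaches a $1/\log c$ fraction of the cliques, unless $\alpha(G)$
is already that large. Full proof: Appendix~\ref{app:chordal}.

\medskip
Thus $c=n^{a}$ gives $R^\ast(G)=n^{a/2+o(1)}$, whatever the sizes of the
cliques and their arrangement. Individual graphs realize every exponent in
$[0,\frac12]$.

\subsection{Holes and random graphs}

Dense random graphs have only small independent sets, so
Theorem~\ref{thm:bip} says little about them. Their inefficiency comes from
holes.

\begin{theorem}[Disjoint holes]\label{thm:holes}
Let $O_1,\dots,O_m$ be vertex-disjoint holes of $G$, with arbitrary edges
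between them, and let $v_i\in O_i$. Suppose that some vertex $z$ outside the
holes is adjacent to each $v_i$ and to each neighbor of $v_i$ in
$O_1\cup\dots\cup O_m$. Then $R^\ast(G)^2\ge m$.
\end{theorem}

\begin{corollary}[Almost all graphs]\label{cor:random}
For fixed $p\in(0,1)$, the random graph $G(n,p)$ has $R^\ast=\Theta(\sqrt n)$
with probability tending to one.
\end{corollary}

\paragraph{Intuition.} A hole carries a continuous family of rigid systems of
linear relations. We add the holes one at a time. If no member of the family
raised the rank, a polynomial identity would extend to parameters at which it
contradicts positive semidefiniteness. Full proofs: Appendix~\ref{app:holes}.

\subsection{The dichotomy}

\begin{theorem}[Two regimes]\label{thm:dichotomy}
Let $\mathcal H$ be a hereditary class containing arbitrarily large graphs.
\begin{itemize}
\item[(I)] If there are $b,c$ such that every member of $\mathcal H$ is
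$(b,c)$-decomposable, then $R_n^\ast(\mathcal H)=\Theta(\sqrt{\log n})$.
\item[(II)] Otherwise $R_n^\ast(\mathcal H)=\Theta(\sqrt n)$.
\end{itemize}
The implied constants may depend on $\mathcal H$.
\end{theorem}

\paragraph{Intuition.} Outside case (I), Ramsey theory finds one of three
structures in $\mathcal H$: a connected graph with a large independent set, two
cliques joined in one of three regular patterns, or a hole whose vertices have
been replaced by cliques. Each has a rank jump proportional to its size. Full
proof: Appendix~\ref{app:dichotomy}.

\paragraph{Examples.} Block-diagonal models belong to regime (I). So does a
single conditional independence $X\perp Y\mid Z$ between vectors of any
lengths, whose graph has two maximal cliques. Four equal blocks arranged in a
cycle already give regime (II).

\subsection{Operational meaning}

By \citet[Proposition~3.9]{SK26}, a lower bound on $R$ is also an asymptotic
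lower bound on the step overhead of NGD under a Fisher-chord budget. That
proposition compares NGD with a geodesic oracle. In graphical models there is
an explicit competitor. The segment between $\Sigma_0^{-1}$ and
$\Sigma_1^{-1}$, which NGD follows on the \emph{reverse} KL objective, stays in
$\mathcal L_G$. By (F2) and the full-covariance bound of \citet{SK26}, its
length is $O(\sqrt{\log n})\,\dgeo$ for every graph. The two orientations of KL
thus have the same worst case on the empty and the complete graph. On a chain
or a grid, the forward path can be longer than the reverse path by a factor
$\Omega(\sqrt{n/\log n})$.

\section{A Worked Example}

The effect does not require extreme correlations. Take a star with $m$ leaves.
Let the center be $X_0\sim N(0,\sigma)$, and let each leaf equal $\beta X_0$
plus independent $N(0,\tau)$ noise. On this submodel the metric is
\[
(d\log\sigma)^2+m\,(d\log\tau)^2+2m\,\sigma\,d\beta^2/\tau .
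\]
Move from $\beta=-B$ to $\beta=B$, with $\sigma=\tau=1$ at both ends. NGD keeps
every marginal variance fixed, so $\sigma=1$ and $\tau=1+B^2-\beta^2$. Its
length is therefore at least $2\sqrt m\log(1+B^2)$. If $mB^2\ge2$, we can
instead lower $\sigma$ to $2/(mB^2)$, change $\beta$, and restore $\sigma$.
This costs $2\log(mB^2/2)+4$. Hence
\begin{equation}\label{eq:star}
R\ \ge\ \frac{\sqrt m\,\log(1+B^2)}{\log(mB^2/2)+2}.
\end{equation}
Even for $B=1$, where the edge correlations are $\pm1/\sqrt2$, this is of order
$\sqrt m/\log m$. Table~\ref{tab:star} gives some values.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}lccc@{}}
\toprule
$m$ & $10^2$ & $10^3$ & $10^4$\\
\midrule
$B=1$ & $1.1$ & $2.6$ & $6.5$\\
$B=10$ & $4.3$ & $11.3$ & $30.5$\\
\bottomrule
\end{tabular}
\caption{The lower bound \eqref{eq:star}, rounded down.}
\label{tab:star}
\end{table}

\section{Summary}

Conditional independence constraints can raise the inefficiency of NGD from
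$\sqrt{\log n}$ to $\sqrt n$, and for most graphs they do. Among connected
decomposable models, the number of maximal cliques governs the transition.
Among hereditary classes there is no intermediate rate. Three questions remain
open: (1) closing the logarithmic gap in Theorem~\ref{thm:chordal}; (2) finding
the exact value for trees, which lies between $\sqrt n$ and $\sqrt{2n}$; and (3)
finding a parameter that determines $R^\ast(G)$ up to logarithms for each
individual non-chordal graph.

\appendix

\section{Standing facts}\label{app:facts}

An \emph{orthogonal representation} of a graph assigns to each vertex $v$ a
vector $u_v\in\RR^k$, possibly zero, so that distinct nonadjacent vertices get
orthogonal vectors. The Gram matrices of these representations are the elements
of $\mathcal K_G$.

\begin{description}
\item[(F1) Completion.] For $A\succeq0$ the following are equivalent: $A\equiv B$
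for some $B\succ0$; $A\equiv\Sigma$ for exactly one $\Sigma\in M_G$; and
$\tr(KA)>0$ for all nonzero $K\in\mathcal K_G$ \citep{Dem72,GJSW84,Uhl12}.

\item[(F2) Ambient distance.] If $\Sigma_0^{-1}\Sigma_1$ has eigenvalues
$e^{w_i}$, then every curve of positive definite matrices from $\Sigma_0$ to
$\Sigma_1$ has length at least $\|w\|_2$. Inversion and multiplication by a
positive scalar are isometries \citep{Sko84}.

\item[(F3) Clique trees.] The maximal cliques of a chordal graph are the nodes
of a tree in which the nodes containing any given vertex form a subtree. There
are at most as many maximal cliques as vertices \citep{BP93}.

\item[(F4) Clique decomposition.] Let $(u_v)$ be an orthogonal representation
of a chordal graph with maximal cliques $C_1,\dots,C_c$. Then $\spn(u_v)$ is an
orthogonal sum $E_1\oplus\dots\oplus E_c$ with $u_v\perp E_j$ whenever
$v\notin C_j$. Hence the Gram matrix is a sum of rank-one positive semidefinite
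matrices supported on cliques \citep{AHMR88}. (For the first statement, let
$C_c$ be a leaf of the clique tree, let $E_c$ be spanned by the vectors of the
vertices that lie only in $C_c$, project the other vectors onto $E_c^\perp$,
and use induction.)

\item[(F5) Unavoidable submatrices.] For each $k$, every $0/1$ matrix with
sufficiently many distinct columns has a $k\times k$ submatrix whose $(i,j)$
entry, after reordering rows and columns, is the indicator of $i=j$, of
$i\ne j$, or of $i\ge j$ \citep{DOOV96}.
\end{description}

If $A\succeq0$ and $A\equiv\Sigma\in M_G$, then $\tr(\Sigma^{-1}A)=n$, and so
\begin{equation}\label{eq:trivial}
A\preceq n\Sigma .
\end{equation}
We also need an elementary fact about graphs.

\begin{lemma}[Cut vertices]\label{lem:cut}
A connected graph $H$ has at most $2\alpha(H)$ cut vertices.
\end{lemma}

\begin{proof}
Fix a root that is not a cut vertex, and call the distance from it the depth.
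For each cut vertex $v$, choose a neighbor $\phi(v)$ outside the root's
component of $H-v$. Its depth is one more than that of $v$. If $v'\ne v$ is a
cut vertex of the same depth as $v$, then $\phi(v')$ lies in the root's
component of $H-v$, so it is neither equal nor adjacent to $\phi(v)$. The same
conclusion holds if the depths differ by two or more. Thus $\phi$ maps the cut
vertices of each depth parity injectively to an independent set.
\end{proof}

\section{Upper bounds}\label{app:upper}

\subsection{The speed of the mixture geodesic}

Fix distinct $\Sigma_0,\Sigma_1\in M_G$. Choose a basis $y_1,\dots,y_n$ with
$\Sigma_0=\sum y_iy_i^\top$ and $\Sigma_1=\sum e^{w_i}y_iy_i^\top$. Put
$W=\|w\|_2$, so that $W\le\dgeo$ by (F2). With $K_s=\Sigma_s^{-1}$, define
\[
r_i=e^{w_i}-1,\qquad h_i(s)=\frac{r_i}{1+sr_i},\qquad
\ell_i(s)=(1+sr_i)\,y_i^\top K_sy_i .
\]
Then $\ell_i>0$, $\sum\ell_i=\tr(K_sA_s)=n$, and $\ell_i(0)=\ell_i(1)=1$.

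Let $f(s)=-\log\det\Sigma_s$. Both $K_s$ and $\dot K_s$ lie in $\mathcal L_G$,
and $\dot\Sigma_s\equiv\Sigma_1-\Sigma_0$. Therefore
\begin{equation}\label{eq:f}
f'=-\tr\bigl(K_s(\Sigma_1-\Sigma_0)\bigr)=-\sum_ih_i\ell_i,\qquad
f''=-\tr(\dot K_s\dot\Sigma_s)=\tr\bigl((K_s\dot\Sigma_s)^2\bigr).
\end{equation}
In particular $L:=L(\gamma^{(m)})=\int_0^1\sqrt{f''}$.

\subsection{Proof of Theorem~\ref{thm:range}}

\emph{Lower bound.} Positive diagonal matrices lie in $M_G$, and segments
between them are $m$-geodesics of $M_G$. Enlarging the diagonal model to $M_G$
cannot increase distances. So the scale-product bound of
\citet[Theorem~3.8]{SK26} applies.

For the upper bound we may assume $n\ge2$, since $R^\ast=1$ when $n=1$. After
exchanging the endpoints if necessary, $a:=\max|w_i|=\max w_i$.

\emph{Case $a\le4$.} By Cauchy--Schwarz and \eqref{eq:f},
\[
L^2\le f'(1)-f'(0)=\sum_i4\sinh^2(w_i/2)
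\le\Bigl(\frac{\sinh2}2\Bigr)^2W^2\le4W^2\le2nW^2 .
\]

\emph{Case $a>4$.} Put $a'=\max\{\frac32,\max_i(-w_i)\}$, $x=1/(e^a-1)$ and
$x'=1/(e^{a'}-1)$. Then $x<0.02$ and $x'<0.29$. Since $h_i$ increases with
$w_i$, \eqref{eq:f} gives
\[
-\frac n{s+x}\le f'(s)\le\frac n{1-s+x'} .
\]
Let $\omega(s)=\min\{s+x,\,1-s+x'\}$. Because $1+x+x'<4/e$,
\[
J:=\int_0^1\frac{ds}{\omega}=\log\frac{(1+x+x')^2}{4xx'}
\le\log\frac{(1+x)(1+x')}{xx'}-1=a+a'-1 .
\]
Integration by parts gives
$\int\omega f''=x'f'(1)-xf'(0)-\int\omega'f'\le2n+nJ$. By Cauchy--Schwarz,
\[
L^2\le nJ(J+2)\le n(a+a')^2 .
\]
If $a'>\frac32$, then $a$ and $-a'$ are two coordinates of $w$, so
$a+a'\le\sqrt2\,W$. If $a'=\frac32$, then $a+a'\le\sqrt2\,a\le\sqrt2\,W$ because
$a>4$. \qed

\subsection{Completions on graphs with few cliques}

\begin{lemma}[Completion bound]\label{lem:leverage}
Suppose that $|S|\le b$ and that $G-S$ is chordal with at most $c$ maximal
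cliques. If $A\succeq0$ and $A\equiv\Sigma\in M_G$, then
$A\preceq(b+c+bc)\,\Sigma$.
\end{lemma}

\begin{proof}
Write $\Sigma^{-1}=U^\top U$ with $U$ square. The columns $u_v$ of $U$ form an
orthogonal representation, and $U\Sigma U^\top=I$. It suffices to bound
$y^\top UAU^\top y$ for a unit vector $y$.

Apply (F4) to $(u_v)_{v\notin S}$ to get $E_1,E_2,\dots$, and let $E_0$ be the
orthogonal complement of their sum, so $\dim E_0=|S|$. Let $Y$ be spanned by $y$
and the $u_v$ with $v\in S$. Let $Y_j$ be the projection of $Y$ to $E_j$, and let
$P$ be the orthogonal projector onto $\bigoplus_{j\ge0}Y_j$. Then
$Y\subseteq\range P$ and $\rank P\le b+c(b+1)$.

Let $v,v'$ be distinct and nonadjacent. If one of them is in $S$, its vector is
fixed by $P$, so $u_v^\top Pu_{v'}=0$. Otherwise, for each $j$, at least one of
$u_v,u_{v'}$ is orthogonal to $E_j$, and again $u_v^\top Pu_{v'}=0$. Thus
$U^\top PU\in\mathcal L_G$, and
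\[
y^\top UAU^\top y\le\tr(U^\top PUA)=\tr(U^\top PU\Sigma)=\rank P. \qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

The matrices $A_s$ and $\Sigma_s$ are block diagonal along the components of
$G$. Lemma~\ref{lem:leverage} and \eqref{eq:trivial} therefore give
$A_s\preceq\lambda\Sigma_s$. By symmetry it suffices to bound the length over
$0\le s\le\frac12$. Let $\mathcal P=\{i:w_i>1\}$. For $i\notin\mathcal P$ and
$s\le\frac12$ we have $|r_i|\le2|w_i|$ and $|h_i|\le2|w_i|$.

\emph{Step 1: the indices outside $\mathcal P$.} The eigenvalues $\mu_i$ of
$K_sA_s$ lie in $(0,\lambda]$ and sum to $n$. The $\ell_i$ are the diagonal
entries of a symmetric matrix with these eigenvalues. In particular
$\ell_i\le\lambda$. Put
\[
\Delta(s)=\log\det\Sigma_s-\log\det A_s=\sum_i(\mu_i-1-\log\mu_i).
\]
Since $(\mu-1)^2\le2\lambda(\mu-1-\log\mu)$ on $(0,\lambda]$, we get
$\sum(\ell_i-1)^2\le\sum(\mu_i-1)^2\le2\lambda\Delta$. Hence
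\[
\mathcal E(s):=\sum_{i\notin\mathcal P}h_i(\ell_i-1)
\quad\text{satisfies}\quad|\mathcal E|\le2W\sqrt{2\lambda\Delta}.
\]
Now $\Delta(0)=0$ and
$\Delta'=\sum_ih_i(\ell_i-1)\le\lambda\sum_{i\in\mathcal P}h_i+\mathcal E$. Also
$\int_0^1h_i=w_i\le w_i^2$ for $i\in\mathcal P$. So the maximum $\Delta^\ast$ of
$\Delta$ on $[0,\frac12]$ obeys
$\Delta^\ast\le\lambda W^2+W\sqrt{2\lambda\Delta^\ast}$. This forces
$\Delta^\ast\le4\lambda W^2$, and thus $|\mathcal E|\le6\lambda W^2$.

\emph{Step 2: one dyadic interval.} Define
\[
\varphi=f'+\sum_{i\notin\mathcal P}r_i
=-\sum_{i\in\mathcal P}h_i\ell_i-\mathcal E+\sum_{i\notin\mathcal P}sr_ih_i .
\]
The last sum lies in $[0,2W^2]$. For $i\in\mathcal P$ we have
$0\le sh_i\le\min\{1,se^{w_i}\}$. Let $s=2^{-j}$ with $j\ge2$, and let $L_j$ be
the length over $[s,2s]$. Since $\varphi'=f''$, Cauchy--Schwarz gives
\[
L_j^2\le s\bigl(\varphi(2s)-\varphi(s)\bigr)
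\le\min\{n,\lambda N_j\}+14\cdot2^{-j}\lambda W^2,\qquad
N_j=\sum_{i\in\mathcal P}\min\{1,2^{-j}e^{w_i}\}.
\]

\emph{Step 3: summation.} The second terms contribute $O(\sqrt\lambda\,W)$ to
$\sum L_j$. For the first terms, note that
$\sum_jjN_j\lesssim\sum_{i\in\mathcal P}w_i^2\le W^2$. Split the sum at
$j_0=W\sqrt{\lambda/n}$ and $j_1=2W$.
\begin{itemize}
\item The indices $j\le j_0$ contribute at most $j_0\sqrt n=\sqrt\lambda\,W$.
\item The indices $j_0<j\le j_1$ contribute at most
\[
\Bigl(\lambda\sum_jjN_j\Bigr)^{1/2}\Bigl(\sum_{j_0<j\le j_1}\frac1j\Bigr)^{1/2}
\lesssim W\sqrt{\lambda\log(en/\lambda)} .
\]
\item For $j>j_1$ we have $N_j\le W^22^{j_1-j}$, because $|\mathcal P|\le W^2$ and
$e^{w_i}\le2^{j_1}$. These indices contribute $O(\sqrt\lambda\,W)$.
\end{itemize}
Since $W\le\dgeo$, the theorem follows. \qed

\section{Rank jumps}\label{app:jump}

\subsection{Proof of Lemma~\ref{lem:jump}}

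Put $j=\rank B+k-n$; we may assume $j\ge1$. Take the endpoints
$\Sigma_\pm=(I+TK_\pm)^{-1}$ and let $T\to\infty$. Constants in this proof may
depend on everything except $T$.

\emph{Numerator.} Each $\Sigma_\pm$ dominates the projector onto $\ker K_\pm$.
So there is a fixed $\epsilon>0$ with
$\frac12(\Sigma_++\Sigma_-)\succeq\epsilon A$. The midpoint of the $m$-geodesic
satisfies
\[
\Sigma_{1/2}\equiv\tfrac12(\Sigma_++\Sigma_-)-\epsilon A+\epsilon B\succeq\epsilon B,
\]
and \eqref{eq:trivial} yields $\Sigma_{1/2}\succeq\epsilon B/n$. The space
$\range B\cap\range K_\pm$ has dimension at least $j$. On its unit vectors $x$,
the form $x^\top\Sigma_{1/2}x$ is bounded below by a positive constant, while
$x^\top\Sigma_\pm x=O(1/T)$. By the min--max principle,
$\Sigma_\pm^{-1}\Sigma_{1/2}$ has $j$ eigenvalues of size $\Omega(T)$. Applying
(F2) to both halves of the path,
\[
L(\gamma^{(m)})\ge2\sqrt j\,\log T-O(1).
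\]

\emph{Denominator.} For $K\succ0$ write $\widetilde K=K/(\det K)^{1/n}$. Consider
the precision matrices $K(t)=I+TK_++tK_-$ for $0\le t\le T$. Put
$X=K(t)^{-1/2}K_-K(t)^{-1/2}\succeq0$. The speed of $\widetilde K(t)$ is
\[
\Bigl(\tr X^2-\tfrac1n(\tr X)^2\Bigr)^{1/2}\le\sqrt{1-\tfrac1n}\;\tr X
=\sqrt{1-\tfrac1n}\;\frac d{dt}\log\det K(t).
\]
By the rank assumptions, $\log\det K(T)-\log\det K(0)=\log T+O(1)$. The same
holds with $K_+$ and $K_-$ exchanged, and the two curves end at the same point.
Concatenate them and multiply by $\det(I+TK_+)^{1/n}$. The resulting curve
starts at $I+TK_+$ and ends at a scalar multiple of $I+TK_-$. The logarithm of
this scalar is bounded, because $K_+$ and $K_-$ have equal rank. Hence
\[
\dgeo(\Sigma_+,\Sigma_-)\le2\sqrt{1-\tfrac1n}\,\log T+O(1).
\]
Divide, and let $T\to\infty$. \qed

\subsection{Proof of Theorem~\ref{thm:bip}}

Assume $n\ge2$, and let $S$ be a nonempty proper subset of $V$. Let $D$ be the
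diagonal matrix with entries $-1$ on $S$ and $1$ elsewhere. Let $K_+$ be the
Laplacian of $G$, and let $K_-=DK_+D$. Their kernels are the distinct lines
spanned by $\one$ and $D\one$, so the rank conditions of Lemma~\ref{lem:jump}
hold with $k=n-1$.

The matrix $A=\one\one^\top+D\one\one^\top D$ has entry $0$ at pairs separated
by $S$, and entry $2$ elsewhere. Thus $A\equiv B:=2\sum_Q\one_Q\one_Q^\top$,
where $Q$ runs over the components of $G[S]$ and of $G-S$. If $S$ is a maximum
independent set, then $\rank B\ge\alpha(G)+1$. If $S$ is one side of a
bipartition, then $\rank B=n$. Lemma~\ref{lem:jump} gives both lower bounds,
and Theorem~\ref{thm:range} gives the upper bound. \qed

\subsection{Fragile representations}

The remaining rank jumps are easier to describe with vectors.

\begin{definition}
Let $(u_v)$ be an orthogonal representation of $H$ that spans $\RR^k$. A
$k\times k$ matrix $M\succeq0$ is \emph{admissible} if $u_v^\top Mu_{v'}=0$ for
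all distinct nonadjacent $v,v'$. The representation is \emph{fragile at}
$\xi\in\RR^k$ if the only admissible $M$ with $M\xi=0$ is $M=0$.
\end{definition}

Let $\Phi x=(u_v^\top x)_v$. This map is injective, and $M$ is admissible
exactly when $\Phi M\Phi^\top\in\mathcal K_H$. So fragility says that no nonzero
element of $\mathcal K_H$ has range inside $\Phi(\xi^\perp)$. If $k\ge1$ it
forces $\xi\ne0$, because $I$ is admissible. Adding vertices with zero vectors
does not affect fragility.

\begin{lemma}[Attachment]\label{lem:attach}
Let $(u_v)$ be an orthogonal representation of $G$ in $\RR^k$, and let $G[Z]$ be
nonempty and connected. Suppose that the restriction to $G-Z$ spans $\RR^k$ and
is fragile at $\xi=\sum_{z\in Z}u_z$. Then $R^\ast(G)^2\ge k$.
\end{lemma}

\begin{proof}
Assume $k\ge1$, and let $\Phi$ be the map above for $H=G-Z$. Let $K_\pm$ be the
sum of the Laplacian of $G[Z]$ and the Gram matrix of the vectors $\pm u_z$
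($z\in Z$) and $u_v$ ($v\notin Z$). Then $K_\pm\in\mathcal K_G$, and
\[
\range K_\pm=\{(\zeta,\Phi x):\ \zeta\in\RR^Z,\ x\in\RR^k,\
\one^\top\zeta=\pm\xi^\top x\}.
\]
These are distinct hyperplanes in a space of dimension $|Z|+k$. Their
intersection is $\one^\perp\oplus\Phi(\xi^\perp)$.

Let $Q$ be the projector of $\RR^{V\setminus Z}$ onto the orthogonal complement
of $\Phi(\xi^\perp)$. Then $A=\one\one^\top\oplus Q$ has range
$\ker K_++\ker K_-$. By fragility, $\tr(KQ)>0$ for all nonzero
$K\in\mathcal K_{G-Z}$. By (F1), $Q\equiv Q'$ on $G-Z$ for some $Q'\succ0$. So
$A\equiv B:=\one\one^\top\oplus Q'$, and Lemma~\ref{lem:jump} gives
\[
R^\ast(G)^2\ge(1+n-|Z|)+(|Z|+k-1)-n=k. \qedhere
\]
\end{proof}

\section{The clique count}\label{app:chordal}

\begin{lemma}[Attached cliques]\label{lem:cliques}
Let $G[Z]$ be nonempty and connected, and let $G-Z$ be chordal. Let
$D_1,\dots,D_m$ be distinct maximal cliques of $G-Z$, and suppose that for each
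$i$ some $z_i\in Z$ is adjacent to all of $D_i$. Then $R^\ast(G)^2\ge m$.
\end{lemma}

\begin{proof}
Let the $i$th coordinate of $u_v\in\RR^m$ be the indicator of
$v\in D_i\cup\{z_i\}$. This is an orthogonal representation of $G$, with
$\xi=\sum_{z\in Z}u_z=\one$. On $G-Z$ we have $\Phi x=\sum x_i\one_{D_i}$.

We claim that if $\Phi x$ is supported in a maximal clique $D$ of $G-Z$, then
$x_i=0$ whenever $D_i\ne D$. Otherwise, root a clique tree of $G-Z$ at $D$ and
take a deepest $D_i\ne D$ with $x_i\ne0$. Some $v\in D_i$ is not in the parent of
$D_i$, so it lies only in $D_i$ and in descendants of $D_i$. Then
$(\Phi x)_v=x_i\ne0$ although $v\notin D$, a contradiction.

Thus $x$ has at most one nonzero entry whenever $\Phi x$ is supported on a
clique. It follows that $\Phi$ is injective, and that $\Phi(\one^\perp)$
contains no nonzero vector supported on a clique. By (F4), no nonzero element
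of $\mathcal K_{G-Z}$ has range in $\Phi(\one^\perp)$. Apply
Lemma~\ref{lem:attach}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:chordal}]
The upper bound is Theorem~\ref{thm:upper} with $b=0$. For the lower bound,
assume $c\ge2$ and write $\rho=R^\ast(G)^2$ and $\alpha=\alpha(G)$. We have
$\alpha\le c$, and $\alpha\le\rho$ by Theorem~\ref{thm:bip}.

\emph{Step 1: a small connected set.} Root a clique tree at a leaf. In each
leaf, including the root, choose a vertex that lies in no other node. These
\emph{terminals} are independent, so there are at most $\alpha$ leaves. Let $F$
be an inclusion-minimal connected vertex set containing the terminals. Its
other vertices are cut vertices of $G[F]$, so $|F|\le3\alpha$ by
Lemma~\ref{lem:cut}. The nodes that meet $F$ form a subtree containing all the
leaves. Hence $F$ meets every node.

The \emph{top} of a vertex is the highest node containing it. Call a node
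\emph{special} if it has degree at least three or is the top of a vertex of
$F$. There are at most $4\alpha$ special nodes, and they include all the
leaves. The other nodes, which we call \emph{ordinary}, have one parent and one
child. They form maximal descending paths, called \emph{runs}. There are at
most $4\alpha$ runs, since each has its own special node directly below it.

\emph{Step 2: capturing nodes.} For each ordinary node $C$, pick $a_C\in C$
outside its child and $b_C\in C$ outside its parent. Then $C$ is the only
maximal clique containing both. Also $b_C\notin F$, because its top is $C$.

Say that a connected set $Z\subseteq F$ \emph{captures} $C$ if
$Z\cap C\ne\emptyset$ and $a_C\notin Z$. In that case $C\setminus Z$ contains
$a_C$ and $b_C$. It is therefore a maximal clique of $G-Z$, and it determines
$C$. It also has a common neighbor in $Z$. By Lemma~\ref{lem:cliques}, any such
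$Z$ captures at most $\rho$ nodes. Taking $Z=F$ shows that at most $\rho$
ordinary nodes have $a_C\notin F$.

\emph{Step 3: a random connected set.} Take a breadth-first spanning tree of
$G[F]$. Partition it into descending \emph{heavy paths} by linking each
non-leaf vertex to a child with a largest subtree. The \emph{level} of a heavy
path is the number of unlinked tree edges between it and the root. Subtree
sizes at least halve across such edges, so the number of levels is
$\Lambda\le1+\log_2|F|\le\log_2(6c)$. A heavy path is a shortest path in $G[F]$,
so it contains at most two vertices of any clique.

Choose a level uniformly at random. Let $Z$ contain all heavy paths of smaller
level, and each heavy path of the chosen level independently with probability
$\frac12$. Then $Z$ is connected or empty.

Fix a run. List its nodes with $a_C\in F$ as $C_1,\dots,C_m$ from the top down,
and write $a_i=a_{C_i}$. The top of $a_j$ is special, so it lies above the run.
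Hence $a_j\in C_i$ for $i\le j$, while $a_j\notin C_i$ for $i>j$. The $a_i$ are
thus distinct and pairwise adjacent. For each level, discard the last two
indices $i$ for which $a_i$ has that level (or all, if there are fewer). For
each remaining $i$ there is $j>i$ such that $a_i$ and $a_j$ lie on different
heavy paths of the same level. With probability $1/(4\Lambda)$ we have
$a_j\in Z$ and $a_i\notin Z$, and then $Z$ captures $C_i$. Taking expectations,
at most $4\Lambda\rho$ nodes remain over all runs. At most $8\Lambda\alpha$ were
discarded.

\emph{Step 4: counting.} Altogether
\[
c\le4\alpha+\rho+8\Lambda\alpha+4\Lambda\rho\le(5+12\Lambda)\rho
\le14\log_2(6c)\,\rho. \qedhere
\]
\end{proof}

\section{Disjoint holes}\label{app:holes}

\subsection{Stresses on a cycle}

Number the vertices of a hole $O$ cyclically as $1,\dots,\ell$. For
$t\in\RR^\ell$ with distinct coordinates, define a symmetric matrix
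$\Omega_t\in\mathcal L_O$ by
\[
y^\top\Omega_ty=\sum_{i\bmod\ell}\frac{(y_{i+1}-y_i)^2}{t_{i+1}-t_i}.
\]
We use three properties.
\begin{itemize}
\item[(a)] The elements of $\mathcal L_O$ that annihilate $\one$ and $t$ are the
multiples of $\Omega_t$. Indeed, the first condition makes the matrix a
weighted Laplacian, and the second says that its edge weights are proportional
to $1/(t_{i+1}-t_i)$.
\item[(b)] If $t$ is increasing, then $\Omega_t\succeq0$ and
$\ker\Omega_t=\spn(\one,t)$. This is the Cauchy--Schwarz inequality
$\sum_{i<\ell}(y_{i+1}-y_i)^2/(t_{i+1}-t_i)\ge(y_\ell-y_1)^2/(t_\ell-t_1)$ with
its equality case.
\item[(c)] If $t_1<t_2<t_4<t_3$, then $(\Omega_t)_{22}>0>(\Omega_t)_{33}$.
\end{itemize}

\subsection{Each hole raises the rank}

\begin{lemma}[Hole extension]\label{lem:hole}
Let $O$ be a hole of a graph $H$, numbered as above. Let $(u_v)$ be a spanning
orthogonal representation of $H-O$ in $\RR^k$, $k\ge0$, that is fragile at
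$\xi$. Then it extends to a spanning orthogonal representation of $H$ in
$\RR^k\oplus\RR^r$, for some $r\ge1$, that is fragile at $\xi$ or at $\xi+u_1$.
\end{lemma}

\begin{proof}
For $i\in O$, let $N_i\subseteq\RR^k$ be the orthogonal complement of the
vectors of the non-neighbors of $i$ in $H-O$. Put
\[
\mathcal X(t)=\Bigl\{(f_1,\dots,f_\ell)\in\prod_iN_i:\
\sum_if_i=\sum_it_if_i=0\Bigr\}.
\]
In both cases below we choose an increasing $t$ and vectors $u_1,\dots,u_\ell$
with Gram matrix $\Omega_t$. They satisfy $\sum u_i=\sum t_iu_i=0$. By (a),
every admissible $M$ then satisfies
\begin{equation}\label{eq:mu}
(u_i^\top Mu_j)_{i,j\in O}=\mu\,\Omega_t\qquad\text{for some }\mu .
\end{equation}
Write $M_{11},M_{12},M_{22}$ for the blocks of $M$. The block $M_{11}$ is
admissible for $H-O$. If $M_{11}=0$ and $\mu=0$, then $M\succeq0$ annihilates
every vector of the representation, so $M=0$.

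\emph{Case 1: $\mathcal X(t)=0$ for some increasing $t$.} Put $u_i=(0,g_i)$,
where the $g_i$ span $\RR^{\ell-2}$ and have Gram matrix $\Omega_t$. This is an
orthogonal representation of $H$. Let $M$ be admissible with $M(\xi+u_1)=0$.
Admissibility gives $(M_{12}g_i)_i\in\mathcal X(t)$, so $M_{12}=0$. Then
$M_{11}\xi=0$, so $M_{11}=0$. Also $Mu_1=0$, so $\mu\,(\Omega_t)_{11}=0$. By (b),
$(\Omega_t)_{11}>0$, and hence $\mu=0$.

\emph{Case 2: $\mathcal X(t)\ne0$ for all increasing $t$.} The linear system
defining $\mathcal X(t)$ has coefficients that are polynomial in $t$, and it has
a nonzero solution at every point of an open set. So it has a nonzero solution
over the field of rational functions. Clearing denominators gives a nonzero
polynomial map $f$ with $f(t)\in\mathcal X(t)$ for \emph{all} $t\in\RR^\ell$. The
Gram matrix $\Gamma(t)$ of $f_1(t),\dots,f_\ell(t)$ is positive semidefinite and
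annihilates $\one$ and $t$.

Suppose that $\Gamma(t)\in\mathcal L_O$ for all increasing $t$. This is a
polynomial identity, so it holds for all $t$. By (a) and (c), $\Gamma(t)=0$ on a
nonempty open set, which contradicts $f\ne0$. We can therefore fix an
increasing $t$ with $\Gamma=\Gamma(t)\notin\mathcal L_O$.

Since $\Gamma\ne0$ and $\ker\Gamma\supseteq\ker\Omega_t$, we may rescale $f$ so
that $\Omega_t-\Gamma$ is positive semidefinite and has a null vector
$y\notin\ker\Omega_t$. This matrix is nonzero, because
$\Gamma\notin\mathcal L_O$. So it is the Gram matrix of vectors $g_i$ spanning
some $\RR^r$ with $r\ge1$. Put $u_i=(f_i,g_i)$. These vectors have Gram matrix
$\Omega_t$, and $f_i\in N_i$, so we have a spanning orthogonal representation
of $H$.

Let $M$ be admissible with $M\xi=0$. Then $M_{11}\xi=0$, so $M_{11}=0$. The
vector $x=\sum y_iu_i$ lies in $\RR^k\oplus0$, because $\sum y_ig_i=0$. By
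\eqref{eq:mu}, $0=x^\top Mx=\mu\,y^\top\Omega_ty$, so $\mu=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:holes}]
Start from the graph with no vertices and $k=0$. Add the holes one at a time by
Lemma~\ref{lem:hole}, numbering $O_i$ from $v_i$. We obtain a representation of
$G[O_1\cup\dots\cup O_m]$ that spans $\RR^k$ with $k\ge m$. It is fragile at a
vector $\xi$ that is a sum of some of the $u_{v_i}$. A non-neighbor of $z$ in
the holes is neither equal nor adjacent to any $v_i$, so its vector is
orthogonal to $\xi$. Put $u_z=\xi$, give all other vertices the zero vector,
and apply Lemma~\ref{lem:attach} with $Z=\{z\}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:random}]
Fix a vertex $z$ and $\lfloor(n-1)/4\rfloor$ disjoint quadruples of other
vertices. Each quadruple is a hole inside the neighborhood of $z$ with
probability $3p^8(1-p)^2$, independently of the others. With probability
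tending to one, $\Omega(n)$ of them are. Apply Theorems~\ref{thm:holes}
and~\ref{thm:range}.
\end{proof}

\section{Proof of the dichotomy}\label{app:dichotomy}

\begin{lemma}[Two cliques]\label{lem:two}
Let $G$ consist of disjoint cliques $\{a_1,\dots,a_k\}$ and
$\{b_1,\dots,b_k\}$. Suppose that $a_i$ is adjacent to $b_j$ exactly when
(i) $i=j$, or exactly when (ii) $i\ne j$, or exactly when (iii) $i\ge j$. Then
$R^\ast(G)^2\ge\lfloor(k-1)/2\rfloor$.
\end{lemma}

\begin{proof}
(i) Let the $u_{a_i}$ be a basis of $\RR^k$ with no two vectors orthogonal, and
let the $u_{b_i}$ be the dual basis. Take $Z=\{a_1\}$ and $\xi=u_{a_1}$. Let $M$
be admissible for $G-Z$ with $M\xi=0$. For $i\ge2$, the vector $Mu_{a_i}$ is
orthogonal to all $u_{b_j}$ with $j\ne i$, so $Mu_{a_i}=\mu_iu_{a_i}$. Then
$0=\xi^\top Mu_{a_i}=\mu_i\,\xi^\top u_{a_i}$, so $\mu_i=0$. Thus $M=0$, and
Lemma~\ref{lem:attach} gives $R^\ast(G)^2\ge k$.

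(ii) Each set $\{a_i,b_i,a_j,b_j\}$ with $i\ne j$ is a hole. So the neighborhood
of $a_k$ contains $\lfloor(k-1)/2\rfloor$ disjoint holes, and
Theorem~\ref{thm:holes} applies.

(iii) The vertex $a_k$ is adjacent to all others. The graph $G-a_k$ is chordal,
with the $k$ maximal cliques $\{a_j,\dots,a_{k-1},b_1,\dots,b_j\}$ for
$1\le j\le k$. Lemma~\ref{lem:cliques} gives $R^\ast(G)^2\ge k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}]
The class has a member of every order. So Theorems~\ref{thm:range}
and~\ref{thm:upper} give (I), as well as the upper bound in (II). For the lower
bound in (II) it suffices to find, for every $k\ge2$, a member with $O(k)$
vertices and $R^\ast(G)^2\ge k$. Call two vertices \emph{twins} if they have the
same closed neighborhood.

\emph{Case 1: connected members have unbounded independence number.} Take a
connected member $G$ of least order with $\alpha(G)\ge k$. Then $\alpha(G)=k$,
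since otherwise we could delete a vertex that is not a cut vertex. By
minimality, every vertex outside a maximum independent set is a cut vertex. By
Lemma~\ref{lem:cut}, $G$ has at most $3k$ vertices, and Theorem~\ref{thm:bip}
gives $R^\ast(G)^2\ge k$.

\emph{Case 2: connected members have independence number at most $\alpha_0$,
but unboundedly many twin classes.} Apply (F5) to the adjacency matrix of a
connected member, with ones on the diagonal. This gives arbitrarily long
sequences $(a_i)$ and $(b_i)$, each without repetitions, that index a submatrix
with one of the three patterns.

At most $\alpha_0$ indices have $a_i=b_i$. Indeed, such vertices are
independent in the pattern $i=j$. They do not occur in the pattern $i\ne j$.
By symmetry of the matrix, at most one occurs in the pattern $i\ge j$. Discard
these indices. Each remaining pair $\{a_i,b_i\}$ meets at most two others, so we
can keep a third of the indices and have disjoint pairs. The independence
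number is bounded, so two applications of Ramsey's theorem leave a subsequence
of length $2k+1$ on which both $(a_i)$ and $(b_i)$ are cliques. The induced
subgraph has $4k+2$ vertices, and Lemma~\ref{lem:two} applies.

\emph{Case 3: connected members have at most $t$ twin classes.} Since (I)
fails, some connected member is not $(tk,t)$-decomposable. Delete its twin
classes of size at most $k$; this removes at most $tk$ vertices. If the
remainder were chordal, it would have at most $t$ maximal cliques, by (F3)
applied to one representative of each class. So the remainder has a hole. The
vertices of this hole lie in distinct twin classes, each of size greater than
$k$. Use these classes to form $k$ disjoint copies $O_1,\dots,O_k$ of the hole.
Let $v_1,\dots,v_k$ be the copies of one of its vertices, and let $z$ be a
further twin of them. The induced subgraph has at most $tk+1$ vertices, and
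Theorem~\ref{thm:holes} applies.
\end{proof}

\section{Related Work}\label{app:related}

\paragraph{The inefficiency ratio.} The identification of the gradient flow
with the mixture geodesic is due to \citet{FA95}. The worst-case ratio, its
value $\Theta(\sqrt{\log n})$ for the empty and the complete graph, and its
step-count interpretation are due to \citet{SK26}. We know of no earlier
treatment of other graphs. The separation of small and large $w_i$, and the
three-range weighted Cauchy--Schwarz summation in the proof of
Theorem~\ref{thm:upper}, are adapted from their argument. Their proof starts
from an explicit formula for the speed. That formula is unavailable in $M_G$,
and we use \eqref{eq:f} and Lemma~\ref{lem:leverage} in its place.

\paragraph{Paths in barrier geometry.} \citet{NT02} introduced the comparison
of path length with distance for self-concordant barriers, and obtained the
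factor $\sqrt2$ for primal--dual central paths. \citet{NN08} obtained a factor
$O(\nu^{1/4})$ for the central path of a bounded convex set with a barrier of
parameter $\nu$. Our curves are shifted central paths of $-\log\det$ on the
cone $\mathcal K_G$, with $\nu=n$ and arbitrary endpoints.
Theorem~\ref{thm:bip} shows that the exponent $\frac14$ does not extend to
them, even for tridiagonal matrices.

\paragraph{Matrix completion and rigidity.} The cones used here were studied by
\citet{GJSW84} and \citet{AHMR88}. Whether low-rank data have a positive
definite completion is the existence question for the maximum likelihood
estimate. See \citet{Buh93}, who treated cycles, and \citet{Uhl12}.
\citet{BDGNST21} express the question through equilibrium stresses and the
unfolding of frameworks into higher dimensions. The matrix $\Omega_t$ is the
classical stress of a cycle on a line, and the completion in
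Theorem~\ref{thm:bip} is such an unfolding. That literature asks how many
samples make the estimate exist. Lemma~\ref{lem:jump} depends on a different
quantity, namely how much rank can be gained in a single step.

\paragraph{Graph-theoretic tools.} Orthogonal representations go back to
\citet{Lov79}. For $\Sigma=I$, the best constant in Lemma~\ref{lem:leverage} is
his number $\vartheta(G)$; we need a bound that holds throughout $M_G$. Heavy
paths are due to \citet{ST83}. The Ramsey argument that extracts matchings,
their complements or triangular patterns from many twin classes is standard;
see \citet{Loz18}.

\begin{thebibliography}{16}

\bibitem[Agler et~al.(1988)]{AHMR88}
Agler, J.; Helton, J.~W.; McCullough, S.; and Rodman, L. 1988.
Positive semidefinite matrices with a given sparsity pattern.
\emph{Linear Algebra and its Applications}, 107: 101--149.

\bibitem[Bernstein et~al.(2021)]{BDGNST21}
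Bernstein, D.~I.; Dewar, S.; Gortler, S.~J.; Nixon, A.; Sitharam, M.; and
Theran, L. 2021. Maximum likelihood thresholds via graph rigidity.
arXiv:2108.02185.

\bibitem[Blair and Peyton(1993)]{BP93}
Blair, J. R.~S.; and Peyton, B. 1993.
An introduction to chordal graphs and clique trees.
In \emph{Graph Theory and Sparse Matrix Computation}, 1--29. Springer.

\bibitem[Buhl(1993)]{Buh93}
Buhl, S.~L. 1993. On the existence of maximum likelihood estimators for
graphical Gaussian models. \emph{Scandinavian Journal of Statistics}, 20:
263--270.

\bibitem[Dempster(1972)]{Dem72}
Dempster, A.~P. 1972. Covariance selection. \emph{Biometrics}, 28: 157--175.

\bibitem[Ding et~al.(1996)]{DOOV96}
Ding, G.; Oporowski, B.; Oxley, J.; and Vertigan, D. 1996.
Unavoidable minors of large 3-connected binary matroids.
\emph{Journal of Combinatorial Theory, Series B}, 66: 334--360.

\bibitem[Fujiwara and Amari(1995)]{FA95}
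Fujiwara, A.; and Amari, S.-i. 1995. Gradient systems in view of information
geometry. \emph{Physica D}, 80: 317--327.

\bibitem[Grone et~al.(1984)]{GJSW84}
Grone, R.; Johnson, C.~R.; S\'a, E.~M.; and Wolkowicz, H. 1984.
Positive definite completions of partial Hermitian matrices.
\emph{Linear Algebra and its Applications}, 58: 109--124.

\bibitem[Lov\'asz(1979)]{Lov79}
Lov\'asz, L. 1979. On the Shannon capacity of a graph.
\emph{IEEE Transactions on Information Theory}, 25: 1--7.

\bibitem[Lozin(2018)]{Loz18}
Lozin, V. 2018. Graph parameters and Ramsey theory.
In \emph{Combinatorial Algorithms (IWOCA 2017)}, 185--194. Springer.

\bibitem[Nesterov and Nemirovski(2008)]{NN08}
Nesterov, Y.; and Nemirovski, A. 2008. Primal central paths and Riemannian
distances for convex sets. \emph{Foundations of Computational Mathematics}, 8:
533--560.

\bibitem[Nesterov and Todd(2002)]{NT02}
Nesterov, Y.~E.; and Todd, M.~J. 2002. On the Riemannian geometry defined by
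self-concordant barriers and interior-point methods.
\emph{Foundations of Computational Mathematics}, 2: 333--361.

\bibitem[Sharon and Kuhnle(2026)]{SK26}
Sharon, G.; and Kuhnle, A. 2026. How inefficient is natural gradient descent?
From exact optimality to $\Theta(\sqrt{\log d})$ divergence. arXiv:2610.07228.

\bibitem[Skovgaard(1984)]{Sko84}
Skovgaard, L.~T. 1984. A Riemannian geometry of the multivariate normal model.
\emph{Scandinavian Journal of Statistics}, 11: 211--223.

\bibitem[Sleator and Tarjan(1983)]{ST83}
Sleator, D.~D.; and Tarjan, R.~E. 1983. A data structure for dynamic trees.
\emph{Journal of Computer and System Sciences}, 26: 362--391.

\bibitem[Uhler(2012)]{Uhl12}
Uhler, C. 2012. Geometry of maximum likelihood estimation in Gaussian graphical
models. \emph{Annals of Statistics}, 40: 238--261.

\end{thebibliography}
\end{document}
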